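# Throughput of Constrained Network Nash Equilibria: An $O(n\log n)$ Algorithm for the Best, and Hardness of the Worst

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic Nash game of Towsley and Wynter, in which senders transfer load to capacitated receivers over a complete bipartite network with $n$ nodes. The game can have a continuum of equilibria, and we ask how much load they carry. We give a min–max formula for the largest equilibrium throughput, and show that one equilibrium is both of largest throughput and max–min fair in the amounts sent. An exact, implicit description of it is computed in $O(n\log n)$ arithmetic operations. Every equilibrium carries at least $3/4$ of the largest throughput, and this is tight even for the equilibrium with common multipliers. Finding an equilibrium of smallest throughput is NP-hard.

## 1 Introduction

In the network game of Towsley and Wynter [16], overloaded nodes send work to nodes with spare capacity. Each sender maximizes a quadratic payoff, and all senders share the capacity of each receiver. Because of these shared constraints, the equilibrium is not unique. Towsley and Wynter select the one at which all senders have the same Lagrange multipliers on the capacities, a normalized equilibrium in the sense of Rosen [14]. They remark that nothing in the game forces this choice. Since the game is played in order to move load, it is natural to ask how much load its other equilibria move, and which one moves the most.

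The $O(n\log n)$ algorithm of [16] does not address this question. Its closed-form solutions also omit the multipliers of the nonnegativity constraints. For one sender of load 1 and two large receivers with $\beta=(10,2)$, they give the flows $(5/2,-3/2)$. We enforce nonnegativity throughout and do not rely on that algorithm.

Without receiver capacities, the game is a multimarket Cournot game with a unique equilibrium. Caldentey and Haugh [3] characterize this equilibrium completely by comparing "augmented budgets" of firms with "cutoff budgets" of markets. Theirs is the closest structural result to ours, and we claim no new characterization in that special case. Todd [15] gives an $O(n\log n)$ algorithm for a single market. Polynomial algorithms for several markets are given by Harks and Timmermans [10] for firm-specific affine prices and, to any prescribed precision, by Hajiaghayi and Mahdavi [8] for concave polynomial prices with convex costs of total production. None of these models has shared constraints.

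With shared constraints, the equilibrium set is in general nonconvex. Nabetani, Tseng and Fukushima [13] explore it through parametrized variational inequalities. Hall, Nax and Bolognani [9] propose optimizing a fairness criterion over this set. For linear-quadratic games they enumerate regions of active constraints, whose number they bound exponentially, and they describe tractability under several shared constraints as open in general. Kulkarni [11] compares the efficiency of common-multiplier and arbitrary equilibria for one shared resource. Correa, Schulz and Stier-Moses [5] show that in nonatomic routing with capacities the worst equilibrium can be arbitrarily inefficient.

Optimizing over equilibria is usually hard even when finding one is easy. Fotakis et al. [6] prove this for both the best and the worst pure equilibrium on parallel links. Conitzer and Sandholm [4] give hardness results for optimal equilibria of two-player games.

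We show that in the game of [16] the best equilibrium can be found as quickly as one can sort. The largest equilibrium throughput is the minimum of $|S|+1$ explicit quantities, where $S$ is the set of senders. This formula is an analogue, for equilibria, of Gale's supply–demand theorem [7]. The optimal equilibrium simultaneously maximizes every sum $\sum_i\varphi(r_i)$, where $r_i$ is the amount sent by sender $i$ and $\varphi$ is nondecreasing and concave.

We also obtain two sharp guarantees for arbitrary equilibria. Each carries at least $3/4$ of the largest throughput. Moreover, if some equilibrium transfers the whole load vector $A$, then every equilibrium for the load vector $A/\sqrt2$ transfers all of it. The exact worst throughput, in contrast, is NP-hard to determine. All results concern complete bipartite networks and affine preference functions that treat the senders alike, as in the game solved in [16].

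Section 2 defines the game. Section 3 proves the min–max theorem. Section 4 contains the two guarantees and the hardness result. Section 5 gives the algorithm, and a matching lower bound for computing an equilibrium together with its multipliers.

## 2 Preliminaries

Let $S=\{1,\dots,m\}$ be the senders, let $R$ be the receivers, and put $n=|S|+|R|$. The senders have loads $A_1\ge\dots\ge A_m>0$. Receiver $k$ has capacity $C_k>0$ and parameters $\beta_k,w_k>0$. For a flow $x=(x_{ik})_{i\in S,k\in R}$, write
$$r_i=\sum_k x_{ik},\qquad X_k=\sum_i x_{ik},\qquad P_k=\beta_k-X_k/w_k,\qquad F(x)=\sum_kX_k .$$
We call $P_k$ the *preference* of receiver $k$ and $F(x)$ the *throughput*. The flow is *feasible* if $x\ge0$, $r_i\le A_i$ and $X_k\le C_k$ for all $i,k$. Receiver $k$ is *saturated* if $X_k=C_k$.

A feasible flow is an *equilibrium* if no sender $i$ can raise its payoff $\sum_kx_{ik}P_k$ by a change of its own flows that preserves feasibility. The game (3)–(6) of [16] is the case $w_k=1$. Our positive results allow any $w_k$, while our examples and lower bounds have $w_k=1$. We write $[t]^+=\max(t,0)$ and take multipliers to be nonnegative.

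**Lemma 1** *A feasible flow is an equilibrium if and only if there are $\mu_i\ge0$, with $\mu_i=0$ whenever $r_i<A_i$, such that for all $i,k$,*
$$x_{ik}\le w_k[P_k-\mu_i]^+,\quad\text{with equality if }X_k<C_k. \tag{1}$$

**Proof.** Each sender maximizes a concave function under linear constraints, so its KKT conditions are necessary and sufficient. They read $x_{ik}=w_k[P_k-\lambda^i_k-\mu_i]^+$, where $\mu_i$ is as stated and $\lambda_k^i\ge0$ vanishes at unsaturated receivers. Such $\lambda^i_k$ exist exactly when (1) holds. ∎

If $\lambda^i_k$ is required to be independent of $i$, these are the KKT conditions for maximizing the standard Cournot potential (see [1]),
$$\sum_k\Big(\beta_kX_k-\frac{X_k^2+\sum_ix_{ik}^2}{2w_k}\Big),$$
over the feasible flows. The potential is strictly concave, so there is exactly one *common-multiplier equilibrium*.

Call a feasible flow *admissible* if $x_{ik}\le w_kP_k$ for all $i,k$. At such a flow no sender gains by withdrawing load, although it may gain by adding or rerouting load. At an equilibrium $P_k>0$, since otherwise (1) would give $X_k=0$ and $P_k=\beta_k>0$. Hence every equilibrium is admissible.

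## 3 Optimal equilibria

For $j=0,\dots,m$, define
$$H_j=\sum_k\min\Big(C_k,\frac{j}{j+1}w_k\beta_k\Big),\qquad F_j=H_j+\frac1{j+1}\sum_{i>j}A_i,\qquad F^*=\min_{0\le j\le m}F_j. \tag{2}$$

**Lemma 2** *Every admissible flow has throughput at most $F^*$.*

**Proof.** Fix $j$ and let $Z_k=\sum_{i>j}x_{ik}$. Admissibility gives $X_k\le j(w_k\beta_k-X_k)+Z_k$. Since also $X_k\le C_k$,
$$X_k\le\min\Big(C_k,\frac j{j+1}w_k\beta_k\Big)+\frac{Z_k}{j+1}.$$
Summing over $k$ gives $F(x)\le F_j$. ∎

We now construct an equilibrium that attains this bound. As $0<F^*\le F_0=\sum_iA_i$, there is a unique $\theta\in(0,A_1]$ with $\sum_i\min(A_i,\theta)=F^*$. The same truncation of loads underlies the aggregate flow rates of [16]. Put
$$r_i^*=\min(A_i,\theta),\qquad j_0=|\{i:A_i>\theta\}|,\qquad \tau_j=F^*-\frac1{j+1}\sum_{i>j}r_i^* . \tag{3}$$
Then $0=\tau_0<\tau_1<\dots<\tau_m=F^*$.

**Lemma 3** *We have $\tau_j\le H_j$ for all $j$. If $F_s=F^*$, then $\tau_s=H_s$ and $r_i^*=A_i$ for all $i>s$.*

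**Proof.** For $j\ge j_0$, we have $H_j-\tau_j=F_j-F^*\ge0$. For $j\le j_0$, we have $\sum_{i>j}r^*_i=F^*-j\theta$, so
$$(j+1)(H_j-\tau_j)=\sum_k\min\big((j+1)C_k,\;jw_k\beta_k\big)-j(F^*+\theta).$$
The right side is concave in $j$, zero at $0$ and nonnegative at $j_0$. It is therefore nonnegative in between. Finally, if $F_s=F^*$, then $0\le(s+1)(H_s-\tau_s)=\sum_{i>s}(r_i^*-A_i)\le0$. ∎

**The multipliers.** Given numbers $M_0=0,M_1,\dots,M_m$, put
$$\ell_j(\beta)=\frac{j\beta-M_j}{j+1},\qquad L_j=\max_{0\le i\le j}\ell_i,\qquad \Phi(L)=\sum_k\min\big(C_k,w_kL(\beta_k)\big).$$
We choose $M_1,\dots,M_m$ in turn so that
$$M_j\ge0,\qquad \Phi(L_j)=\tau_j,\qquad M_j=0\ \text{ if }\ \tau_j=H_j. \tag{4}$$
This is possible by continuity. The choice $M_j=0$ gives $\Phi(L_j)=H_j\ge\tau_j$, while a large $M_j$ gives $\Phi(L_j)=\tau_{j-1}<\tau_j$.

Let $(\bar M_j)$ be the greatest convex minorant of the sequence $(M_j)$, and set
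$$\mu_i=\bar M_i-\bar M_{i-1}.$$
Since $\bar M_j\ge0=\bar M_0$, we have $0\le\mu_1\le\dots\le\mu_m$. If $F_s=F^*$, then $M_s=0$ by Lemma 3 and (4), so $\mu_i=0$ for $i\le s$. By Lemma 3 again,
$$\mu_i=0\quad\text{whenever } r^*_i<A_i. \tag{5}$$

Call $j$ a *corner* if $j\in\{0,m\}$ or $\mu_j<\mu_{j+1}$. At a corner, $\bar M_j=M_j$. Define $\bar\ell_j$ and $\bar L_j$ as above, with $\bar M$ in place of $M$. If $i=\alpha u+(1-\alpha)v$ lies between consecutive corners $u$ and $v$, then
$$(i+1)\bar\ell_i=\alpha(u+1)\ell_u+(1-\alpha)(v+1)\ell_v,$$
so $\bar\ell_i$ is a convex combination of $\ell_u$ and $\ell_v$. Therefore
$$\bar L_j\ge L_j,\quad\text{with equality when $j$ is a corner.} \tag{6}$$

**A first flow.** Set
$$y_k=\min\big(C_k/w_k,\;L_m(\beta_k)\big),\qquad X_k=w_ky_k,\qquad P_k=\beta_k-y_k. \tag{7}$$
Then $y_k\ge0$ and $\sum_kX_k=\tau_m=F^*$. Let
$$G_j(p)=\sum_{i\le j}[p-\mu_i]^+=\max_{0\le i\le j}(ip-\bar M_i).$$
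Define $\hat x$ by letting each receiver serve the senders in the order $1,2,\dots$, each up to the bound in (1), until it has received $X_k$:
$$\sum_{i\le j}\hat x_{ik}=w_k\min\big(y_k,G_j(P_k)\big),\qquad j=0,\dots,m. \tag{8}$$
Write $\hat r_i=\sum_k\hat x_{ik}$.

**Lemma 4** *The flow $\hat x$ is nonnegative, has column sums $X_k$, and satisfies (1). Moreover, $\sum_{i\le j}(\hat r_i-r_i^*)\ge0$ for all $j$, with equality at every corner.*

**Proof.** Since $i(\beta-y)-\bar M_i-y=(i+1)(\bar\ell_i(\beta)-y)$ for each $i$,
$$G_j(\beta-y)-y\quad\text{and}\quad\bar L_j(\beta)-y\quad\text{have the same sign, or both vanish.} \tag{9}$$
As $\bar L_m=L_m$, it follows that $y_k\le G_m(P_k)$, with equality if $X_k<C_k$. Together with (8), this proves the first sentence.

Next we show that
$$[y_k-G_j(P_k)]^+=(j+1)\,[y_k-\bar L_j(\beta_k)]^+. \tag{10}$$
By (9), the two sides vanish together. Suppose they are positive. Then $G_m(P_k)\ge y_k>G_j(P_k)$, so $j<m$ and $P_k>\mu_{j+1}$. Hence $G_j(p)=jp-\bar M_j$ for all $p\ge P_k$. With $y'=\bar\ell_j(\beta_k)$, the left side of (10) thus equals $(j+1)(y_k-y')$. In particular $\beta_k-y'>P_k$, and so $G_j(\beta_k-y')=j(\beta_k-y')-\bar M_j=y'$. By (9), $y'=\bar L_j(\beta_k)$, which proves (10).

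Because $\bar L_j\le L_m$, we have $w_k[y_k-\bar L_j(\beta_k)]^+=X_k-\min(C_k,w_k\bar L_j(\beta_k))$. Multiplying (10) by $w_k$ and summing over $k$ gives
$$\sum_{i>j}\hat r_i=(j+1)\big(F^*-\Phi(\bar L_j)\big).$$
By (3) and (4), $\sum_{i>j}r_i^*=(j+1)(F^*-\Phi(L_j))$. Both $\hat r$ and $r^*$ have total $F^*$, so
$$\sum_{i\le j}(\hat r_i-r^*_i)=(j+1)\big(\Phi(\bar L_j)-\Phi(L_j)\big).$$
Now apply (6). ∎

It remains to correct the row sums. We use the classical transfers of majorization theory [12, Chapter 2]. A *mixing* of two rows $x_i,x_l$ replaces them by $(1-\alpha)x_i+\alpha x_l$ and $\alpha x_i+(1-\alpha)x_l$, for some $\alpha\in[0,1]$. It preserves nonnegativity and column sums. If $\mu_i=\mu_l$, it also preserves (1).

**Lemma 5** *At most $m$ mixings, each between rows with equal multipliers, turn $\hat x$ into a flow with row sums $r^*$. Given $\hat r$ and $r^*$, they can be found in $O(m)$ operations.*

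**Proof.** Let $r$ denote the current row sums and put $\Delta_j=\sum_{i\le j}(r_i-r_i^*)$. We maintain $\Delta_j\ge0$, with equality at corners.

If $r\ne r^*$, let $i$ be the first index with $r_i>r_i^*$, and let $l$ be the first with $r_l<r^*_l$. Then $i<l$, and $\Delta_j\ge r_i-r_i^*>0$ for $i\le j<l$. None of these $j$ is a corner, so $\mu_i=\mu_l$.

Let $\delta=\min(r_i-r_i^*,\,r^*_l-r_l)$. Since $r_i^*\ge r_l^*$, we have $r_i-r_l\ge2\delta$. The mixing with $\alpha=\delta/(r_i-r_l)$ moves $\delta$ from row sum $i$ to row sum $l$. It preserves the invariant and makes at least one more row sum correct. The indices $i$ and $l$ never decrease, so one scan suffices. ∎

**Theorem 1** *There is an equilibrium at which each sender $i$ sends $r_i^*=\min(A_i,\theta)$. Consequently,*
$$\max_{x\text{ equilibrium}}F(x)=\max_{x\text{ admissible}}F(x)=\min_{0\le j\le m}\Big\{\sum_k\min\Big(C_k,\frac{j\,w_k\beta_k}{j+1}\Big)+\frac1{j+1}\sum_{i>j}A_i\Big\}.$$

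**Proof.** The flow of Lemma 5 is feasible and satisfies (1). By (5) and Lemma 1 it is an equilibrium. Its throughput is $F^*$, and Lemma 2 gives the reverse inequality. ∎

Thus a planner who could dictate the flows, subject only to the senders' right to withdraw load, would move no more than the best equilibrium does. Nor is there a conflict between throughput and fairness.

**Corollary 1** *Let $\sigma_j(r)$ be the sum of the $j$ smallest entries of $r$. The row sums $r$ of every admissible flow satisfy $\sigma_j(r)\le\sigma_j(r^*)$ for all $j$. Hence $r^*$ is lexicographically max–min among these vectors, and it maximizes $\sum_i\varphi(r_i)$ for every nondecreasing concave $\varphi$.*

**Proof.** For $j\le m-j_0$, we have $\sigma_j(r)\le\sigma_j(A)=\sigma_j(r^*)$. For $j=m$, use Lemma 2. Between $m-j_0$ and $m$, $\sigma_j(r^*)$ is affine in $j$ and $\sigma_j(r)$ is convex. The last sentence lists standard consequences of these inequalities, which define weak supermajorization [12]. ∎

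## 4 Arbitrary equilibria

A flow *clears* the loads if every sender transfers its whole load. By Theorem 1, some equilibrium clears $A$ if and only if $F^*=\sum_iA_i$.

**Theorem 2**

1. *An equilibrium at which exactly $s\ge1$ senders retain load has throughput at least $\frac{2s+1}{2s+2}F^*$. Hence every equilibrium has throughput at least $\frac34F^*$.*
2. *If some equilibrium clears $A$, then every equilibrium of the game with loads $A/\sqrt2$ and the same receivers clears those loads.*
3. *Neither $3/4$ nor $1/\sqrt2$ can be increased, even for the common-multiplier equilibrium with all $w_k=1$.*

**Proof.** Throughout, $F^*$ and $F_j$ refer to the loads $A$. Take an equilibrium for the loads $\gamma A$, where $0<\gamma\le1$, at which exactly $s\ge1$ senders retain load. Let $F$ be its throughput and $V$ the total capacity of its saturated receivers. Let $b$ be the sum of $w_k\beta_k$ over the unsaturated receivers, and let $Z$ be the total flow that they get from the other $m-s$ senders.

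By Lemma 1, each of the $s$ senders sends $w_k\beta_k-X_k$ to each unsaturated receiver $k$. Therefore
$$F=V+\frac{sb+Z}{s+1}.$$
The other $m-s$ senders transfer their whole loads, and together send at most $V+Z$. So $\gamma\sum_{i>s}A_i\le V+Z$. The bounds $F^*\le F_s$ and $F^*\le F_m=H_m$ now give
$$F^*\le V+\frac{sb}{s+1}+\frac{V+Z}{\gamma(s+1)},\qquad F^*\le V+b. \tag{11}$$

For claim 1, take $\gamma=1$. The first inequality gives $(s+1)(F^*-F)\le V$. The second gives $s(F^*-F)\le sb/(s+1)\le F-V$. Adding them, $(2s+1)(F^*-F)\le F$. If instead no sender retains load, then $F=F_0\ge F^*$.

For claim 2, take $\gamma=1/\sqrt2$. Average the inequalities (11) with weights $\alpha=2-\sqrt2$ and $1-\alpha$:
$$F^*\le\Big(1+\frac{\alpha\sqrt2}{s+1}\Big)V+\frac{s+1-\alpha}{s+1}\,b+\frac{\alpha\sqrt2}{s+1}\,Z\le\sqrt2\,F .$$
The last step uses $1+\alpha\sqrt2/2=\sqrt2$, $\;s+1-\alpha\le\sqrt2\,s$ and $\alpha\le1$. If $F^*=\sum_iA_i$, we obtain $F\ge\gamma\sum_iA_i$, which contradicts $s\ge1$.

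For claim 3, fix $\gamma\in(1/\sqrt2,1]$ and a large integer $q$. Receiver $0$ has $C_0=\gamma q+1$ and $\beta_0=2C_0$. There are $q$ further receivers with $\beta_k=C_k=1$. One large sender has load $\gamma q$, and $q^2$ small senders have load $1/q$ each. Then $F_0=(1+\gamma)q$, and for $j\ge1$,
$$F_j=F_0+1-\frac{j-1}{q(j+1)}>F_0 .$$
So some equilibrium clears these loads.

Now multiply the loads by $\gamma$. Let the small senders send everything to receiver $0$. Let the large sender send $1$ to receiver $0$ and $1/2$ to each other receiver. It retains load, because $1+q/2<\gamma^2q$ for large $q$. This flow is the common-multiplier equilibrium, with $\lambda_0=\gamma q$, with multiplier $0$ for the large sender, and with multiplier $1-\gamma/q\ge1/2$ for each small sender. Hence $1/\sqrt2$ is best possible. For $\gamma=1$, the throughput is $3q/2+1$ while $F^*=2q$, so $3/4$ is best possible. ∎

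Thus the smallest equilibrium throughput lies between $\frac34F^*$ and $F^*$. We show next that it is hard to determine exactly. The reduction uses numbers written in binary, so it establishes NP-hardness in the weak sense.

**Theorem 3** *Given a game with rational data and a rational number $f$, deciding whether some equilibrium has throughput at most $f$ is NP-complete. This holds even if all $w_k=1$ and all senders but one have the same load.*

**Proof.** For membership in NP, guess which constraints are tight and the signs of all $P_k-\mu_i$. Lemma 1 then leaves a linear feasibility problem.

For hardness we reduce from Subset Sum, with positive integers $s_1,\dots,s_q$ and a positive target $t\le\sum_hs_h$.

*Construction.* Put
$$d_h=(h+1)s_h,\qquad D=\sum_hd_h,\qquad B=4(2q+1)^2D,\qquad c_h=B+4hD,$$
$$g_0(p)=[p-B]^++2\sum_h[p-c_h]^+ .$$
Each receiver $k$ has a *site* $p_k$ and is of one of two kinds. A *narrow* receiver has $C_k\le p_k$ and $\beta_k=p_k+C_k$. A *wide* receiver has $\beta_k=2p_k+g_0(p_k)$, and its capacity is the total load of all senders. For each $h$, gadget $h$ consists of:

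- at each of the two sites $p=c_h+d_h$ and $p=c_h+2d_h$, a *pin*, made of $5(q+2)$ wide receivers and $10(q+2)$ narrow receivers of capacity $g_0(p)$;
- a *test pair*, made of a wide receiver at $c_h$ and a narrow receiver at $p=c_h+hs_h$ of capacity $g_0(p)+s_h$.

All gadget sites satisfy $B\le p\le2B$ and $0<g_0(p)\le B/2$, so the narrow receivers do have $C_k\le p_k$.

Let $\Gamma$ be the sum of $g_0(p_k)$ over all gadget receivers, and let $a=\Gamma+2t$. Add one narrow *overflow* receiver, of capacity $2qa$, at site $2qa+2B$. There are $2q+1$ small senders of load $a$, and one large sender of load $\sum_k\beta_k$. The construction has polynomial size.

*The form of an equilibrium.* At any equilibrium $X_k<\beta_k$. So the large sender retains load and has multiplier $0$, and no wide receiver is saturated. Every narrow receiver is saturated, since otherwise the large sender alone would send it $P_k>p_k\ge C_k$. Thus $P_k=p_k$ at narrow receivers.

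Let $g(p)=\sum_{i\text{ small}}[p-\mu_i]^+$ and $E=g-g_0$. The function $g$ is convex, with integer slopes in $[0,2q+1]$. Write the flow from the small senders to a gadget receiver $k$ as $g_0(p_k)+z_k$. At a narrow receiver, (1) gives
$$z_k\le\min\big(E(p_k),\;C_k-g_0(p_k)\big). \tag{12}$$
At a wide receiver, $g(P_k)=g_0(p_k)+z_k$ and $\beta_k=2P_k+g(P_k)$. Hence
$$z_k=2(p_k-P_k)=\frac{2E(p_k)}{2+\kappa}, \tag{13}$$
where $\kappa\in[0,2q+1]$ is the average slope of $g$ between $P_k$ and $p_k$ (any value if they coincide). So $z_k$ has the sign of $E(p_k)$, and
$$|E(p_k)|/(q+2)\le|z_k|\le|E(p_k)|.$$
Also $X_k=p_k+g_0(p_k)+z_k/2$ at a wide receiver.

Let $W_h$ and $N_h$ be the sums of $z_k$ over the wide and the narrow receivers of gadget $h$. Put $W=\sum_hW_h$ and $N=\sum_hN_h$. The throughput is $f_0+W/2$, where
$$f_0=\sum_{k\text{ narrow}}C_k+\sum_{k\text{ wide}}\big(p_k+g_0(p_k)\big).$$
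We set $f=f_0+t/2$.

*Claim: $N_h\le W_h$, and equality implies $W_h\in\{0,s_h\}$.*

Let $\eta=\max(|E(c_h+d_h)|,|E(c_h+2d_h)|)$. By (12) and (13), two narrow receivers and one wide receiver of a pin at $p$ contribute at most $-|E(p)|/(q+2)$ to $N_h-W_h$. So the two pins together contribute at most $-5\eta$.

Let $z$ and $z'$ be the values of $z_k$ at the wide and the narrow test receiver, and let $\xi=E(c_h)$. On $[c_h,c_h+2d_h]$, the function $g_0$ is affine with slope $2h+1$, so $E$ is convex there with integer slopes. Convexity gives $\xi\ge-3\eta$. Either all slopes of $E$ on $[c_h,c_h+hs_h]$ are at most $-1$, or $E$ is nondecreasing on $[c_h+hs_h,c_h+d_h]$. With (12), this gives
$$z'\le\min\big(s_h,\max(\xi-hs_h,\eta)\big).$$

Suppose first that $\xi\le\eta$. Then $z'\le\eta$ and $z\ge-3\eta$, so $z'-z\le4\eta$. If $\eta=0$, then $\xi=0$ and $z=0$.

Suppose next that $\xi>\eta$. Then the right slope of $E$ at $c_h$ is at most $-1$, so all slopes of $g$ to the left of $c_h$ are at most $2h$. By (13), the wide test receiver has $P_k<c_h$ and $z\ge\xi/(h+1)$. Therefore
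$$z'-\eta\le\min\big(s_h,[\xi-hs_h]^+\big)\le\frac{\xi}{h+1}\le z .$$
For $\xi>0$, the middle inequality is strict unless $\xi=d_h$. So if $\eta=0$ and $z'\ge z$, then $z=s_h$.

In both cases $N_h-W_h\le-\eta$. If $N_h=W_h$, then $\eta=0$ and $z'\ge z$. The wide receivers of the pins then have $z_k=0$, so $W_h=z\in\{0,s_h\}$. This proves the claim.

*From an equilibrium to a subset.* Suppose an equilibrium has $W\le t$. If a small sender retained load, its multiplier would be $0$. Then $E(p)\ge p-g_0(p)\ge B/2$ at every gadget site, and every wide receiver would have $z_k\ge B/(2q+4)>t$, which is impossible. So the small senders transfer everything, and
$$(2q+1)a\le\Gamma+W+N+2qa.$$
That is, $W+N\ge2t$. Since $N\le W\le t$, we get $W=t$ and $N_h=W_h$ for all $h$. By the claim, $t$ is the sum of a subset of the $s_h$.

*From a subset to an equilibrium.* Suppose $\sum_{h\in I}s_h=t$. Give one small sender the multiplier $B$. For each $h$, give two further small senders the multipliers $c_h\pm d_h$ if $h\in I$, and give both $c_h$ otherwise. Then
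$$E(p)=\sum_{h\in I}\big[d_h-|p-c_h|\big]^+ .$$
Set $P_k=p_k$, except that $P_k=c_h-s_h/2$ at the wide test receiver of each $h\in I$. Let each small sender $i$ send $[P_k-\mu_i]^+$ to each gadget receiver.

For $h\in I$, the slope of $g$ on $[c_h-d_h,c_h+d_h]$ is $2h$, and both test receivers get $z_k=d_h-hs_h=s_h$. All other $z_k$ vanish. These flows total $\Gamma+2t=a$. Each small sender sends the rest of its load to the overflow receiver, which is then exactly full. Each such remainder is at most $a\le 2qa+2B-\mu_i$, as (1) requires.

The large sender fills the other narrow receivers and sends $P_k$ to each wide receiver. Then $\beta_k-X_k=P_k$ everywhere and (1) holds. The flow is an equilibrium with $W=t$. ∎

## 5 An $O(n\log n)$ dual algorithm for the optimal equilibrium

We count arithmetic operations and comparisons at unit cost. A flow has $|S||R|$ entries, so the algorithm returns a description of size $O(n)$. It consists of the receiver loads $X_k$, the preferences $P_k$, the multipliers $\mu_i$ and the list of mixings. Any column of the flow is recovered in $O(|S|)$ operations, by evaluating (8) and applying the mixings. The whole matrix can therefore be written out in time proportional to its size.

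The main task is to solve the $m$ equations (4) without examining every receiver each time. This is possible because $L_j$ increases with $j$, so a receiver that has reached its capacity stays there.

**Notation.** The algorithm keeps a set $Q$ of *open* receivers. In round $j$, let
$$\Psi(M)=\sum_{k\notin Q}C_k+\sum_{k\in Q}w_k\max\Big(L_{j-1}(\beta_k),\frac{j\beta_k-M}{j+1}\Big).$$
An open receiver is *overfull at $M$* if $w_k(j\beta_k-M)/(j+1)>C_k$.

**Algorithm 1.**

1. *Initialization.* Compute all $H_j$, $F^*$, $r^*$ and $\tau_j$ from (2) and (3). Set $Q=R$ and $M_0=0$.

2. *Loop.* For $j=1,\dots,m$:

   (a) If $\tau_j=H_j$, set $M_j=0$ and remove from $Q$ every receiver that is overfull at $0$.

   (b) Otherwise, solve $\Psi(M)=\tau_j$. If some receiver is overfull at $M$, remove it from $Q$ and repeat (b). If none is, set $M_j=M$.

3. *Termination.* Compute $\bar M$ and $\mu$, the quantities (7), the row sums $\hat r$, and the mixings of Lemma 5.

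**Lemma 6** *Each equation in step 2(b) has a unique solution, and the computed $M_j$ satisfy (4).*

**Proof.** We show by induction that (4) holds after round $j$, and that $w_kL_j(\beta_k)$ is then at most $C_k$ for $k\in Q$ and at least $C_k$ for $k\notin Q$. This is immediate in case (a).

In case (b), $\Psi$ is convex and nonincreasing, and $\Psi(0)\ge H_j\ge\tau_j$ for any $Q$. So the equation has a unique solution, which is nonnegative, provided $\Psi$ takes some value below $\tau_j$. At the start of the round, $\Psi(M)=\tau_{j-1}<\tau_j$ for large $M$. Removing a receiver that is overfull at the current solution makes $\Psi$ smaller than $\tau_j$ at that solution. Hence the next solution exists and is smaller.

It follows that every receiver removed in the round has $w_k\ell_j(\beta_k)>C_k$ at the final value $M_j$, while no open receiver does. Thus the invariant holds, and $\Phi(L_j)=\Psi(M_j)=\tau_j$. ∎

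We use the following result of Brodal and Jacob [2]. A set of at most $n$ points in the plane can be maintained under insertions and deletions in $O(\log n)$ amortized time each, so that a point extreme in a given direction is found in $O(\log n)$ time.

**Theorem 4** *Algorithm 1 computes a description of the equilibrium of Theorem 1 in $O(n\log n)$ operations.*

**Proof.** Correctness follows from Lemma 6 and Section 3. For step 1, sort the loads and the ratios $C_k/(w_k\beta_k)$. All required quantities then follow from prefix sums.

In step 2, each receiver is removed at most once. So there are $O(n)$ searches for an overfull receiver and $O(n)$ equations to solve. A search amounts to minimizing $C_k/w_k-j\beta_k/(j+1)$ over $Q$. This is an extreme-point query on the points $(\beta_k,C_k/w_k)$, $k\in Q$.

To solve the equations, place the receivers at the leaves of a balanced binary tree in increasing order of $\beta_k$. During round $j$, let $v_k=L_{j-1}(\beta_k)$. Each node stores the sums of $w_k$, $w_k\beta_k$ and $w_kv_k$ over its open leaves, and the pair $(\beta_k,v_k)$ of its last open leaf.

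The term of an open receiver $k$ in $\Psi$ has its breakpoint at $M^{(k)}=j\beta_k-(j+1)v_k$. All slopes of $L_{j-1}$ are below $j/(j+1)$, so these breakpoints are nondecreasing along the leaves. Hence $\Psi(M^{(k)})$ is obtained from $\sum_{l\notin Q}C_l$ and the sums over the open leaves on either side of $k$. One descent of the tree, testing the last open leaf of each left child, finds the first open $k$ with $\Psi(M^{(k)})\le\tau_j$. This identifies the linear piece of $\Psi$ that contains the solution.

At the end of the round, $v_k$ becomes $\ell_j(\beta_k)$ on the suffix of open leaves with $M^{(k)}\ge M_j$. Assigning an affine function of $\beta_k$ to a whole subtree updates the data at its root in constant time, and the assignment is passed to the children only when they are next visited. So a descent, a suffix assignment and a removal each cost $O(\log n)$. Step 2 takes $O(n\log n)$ operations in total.

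In step 3, the convex minorant is found by one stack scan. Each $L_m(\beta_k)$ is found by binary search in the upper envelope of the lines $\ell_j$. By (8), each column of $\hat x$ equals $w_k(P_k-\mu_i)$ on a prefix $i\le t_k$ and has at most one further nonzero entry. The index $t_k$ is the largest $j$ with $\mu_j<P_k$ and $jP_k-\bar M_j\le y_k$, or $0$ if there is none, and binary search finds it. All $\hat r_i$ then follow from those further entries and the cumulative sums of $w_k$ and $w_kP_k$ over $\{k:t_k\ge i\}$. Lemma 5 supplies the mixings. ∎

This bound cannot be improved for an algorithm that returns preferences and multipliers, whichever equilibrium it selects.

**Theorem 5** *Any computation tree using $+,-,\times,\div$ and sign tests that outputs the vectors $P$ and $\mu$ of some equilibrium, for all games with $m$ senders and $m$ receivers, has depth $\Omega(m\log m)$.*

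**Proof.** Take $w_k=1$. For a permutation $\pi$ of $\{1,\dots,m\}$, consider $(P,\mu)$ near the point $P_k=2\pi(k)$, $\mu_i=2i-1$. Define
$$x_{ik}=[P_k-\mu_i]^+,\qquad \beta_k=P_k+\sum_ix_{ik},\qquad A_i=\sum_kx_{ik},$$
and fix capacities larger than all these $\beta_k$. By Lemma 1, $x$ is an equilibrium. No equilibrium saturates a receiver, so every equilibrium has common multipliers, and $x$ is the only one. Every sender has a positive flow, so $\mu$ is unique as well.

Near the chosen point, the map $(P,\mu)\mapsto(\beta,-A)$ is linear. Its matrix is that of the positive definite form
$$\sum_kP_k^2+\sum_k\sum_{i\le\pi(k)}(P_k-\mu_i)^2 .$$
So on an open set of inputs, the required output is given by the inverse of this matrix. Different permutations give different matrices.

Each leaf of the tree computes one rational map. The inputs reaching a leaf form a semialgebraic set, so some leaf is reached on an open subset of that open set. Its rational map must then coincide identically with the corresponding linear map. The tree therefore has at least $m!$ leaves, and its depth is at least $\log_3m!$. ∎
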